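# Imbalanced Classification under a Rolling Capacity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening or fraud-review service must decide on each case as it arrives, and can follow up at most $k$ of any $w$ consecutive cases. We determine how many minority-class detections this constraint costs, relative to the best classifier that respects the capacity only on average. We assume i.i.d. observations, a known score whose distribution is regular at the capacity threshold $\tau$, and $k\to\infty$ with $k/w\le1/2$. Over $N$ windows the optimal regret has order $\tau N^2\log(1+k^{1/3}/N)$, and we obtain its exact leading term for every horizon. That term is explicit when $N\ll k^{1/3}$ or $N\gg k^{1/3}$, and is given by a convex variational problem in between. A single classifier, computable in polynomial time, is asymptotically optimal in all three regimes. Stationary rules that use only the number of flags in the current window have at least 32% more regret on long horizons, and an unbounded factor more on short ones.

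## 1 Introduction

A clinic with fifty monitoring devices, each lent for a day, cannot start more than fifty examinations in any 24 hours. An audit team whose reviews take a fixed time faces the same limit. In such services unused capacity cannot be saved, and a case must be flagged or released before the next one is seen.

Fraiman and Fraiman [1] formalize classification with a bound on the average flagging rate. They identify the optimal classifier and introduce the capacity-adjusted detection rate $M$. For sequential decisions they suggest steering the threshold by the recent flagging rate, and they leave the theory of rolling constraints open. The difficulty is that the state of the system includes the ages of all flags in the current window, so the dynamic program has exponentially many states.

This paper makes three contributions. All concern i.i.d. data, a known score and large capacity, under Assumptions A1 and A2 below.

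First, we find the optimal regret for every horizon, among all online classifiers. With constants $\kappa$ and $\Lambda\asymp k^{1/3}$ determined by the score distribution, the regret over $N$ windows is asymptotic to
$$
\frac{\kappa}{2}N^2\log\frac{k}{N^3}\quad\text{if }N\ll k^{1/3},
\qquad
\Big(\frac{9\pi^2}{8}\Big)^{1/3}\kappa N\Lambda\quad\text{if }N\gg k^{1/3}.
$$
We also identify the transition. Regret thus grows almost quadratically for about $k^{1/3}$ windows, and a steady-state analysis gives the wrong order on shorter horizons.

Second, we construct a classifier that attains the optimum in every regime. Its flags have the law of those of an overly generous fixed threshold, conditioned never to exceed the capacity.

Third, we show that stationary feedback on the number of flags in the current window is asymptotically suboptimal, on long as well as short horizons.

Section 2 sets up the problem and states the main theorem, and Section 3 proves it. Section 4 treats feedback on the flag count. Section 5 replaces the score quantiles by ranks, and Section 6 concludes. The Appendix shows how to compute the classifier.

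### Relation to existing work

A rolling constraint describes $k$ reusable resources with a deterministic usage time; see [3, 4]. The closest result is that of Balseiro, Ma and Zhang [2], for Poisson arrivals in steady state. For smooth rewards they show that static policies lose order $\sqrt k$ per unit time. The best policy depending only on the number of free units loses order $k^{1/3}$, up to logarithms, and their lower bound is confined to that class. The exponent $1/3$ arose earlier for queues [5]. The case $N=1$ is the multisecretary problem, whose regret is known to be logarithmic [6, 7].

We borrow three ideas. Folding a moving sum into non-intersecting paths, so that the Karlin–McGregor formula [8] applies, goes back to Shepp [9] and Naus [10]. Control problems with relative-entropy cost are solved by exponential tilting [11]. The integral in our variational problem is Matytsin's action for non-intersecting Brownian motions [12, 13], in Lagrangian coordinates. The work here consists of evaluating the entropy problem at all horizons and proving that it governs the regret for every regular score distribution.

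## 2 Theoretical Framework

### 2.1 Setup and notation

Let $(X_t,Y_t)$, $1\le t\le n=Nw$, be i.i.d., where $N$ is a positive integer and $Y=0$ is the minority class. Write $\pi_0=\mathbb P(Y=0)$ and $\eta(x)=\mathbb P(Y=0\mid X=x)$. We assume that $\eta(X)$ has a continuous law. Then $\eta(X_t)=r(U_t)$, with $U_t$ uniform on $(0,1)$ and $r$ decreasing. Put $R(\lambda)=\int_0^\lambda r$.

The capacity is $q=k/w=b\pi_0$. The optimal classifier $g_b$ of [1] flags when $U_t\le q$. Its threshold is $\tau=r(q)$, and $M(g_b)=R(q)/\pi_0$.

An *online classifier* $g$ chooses a flag $z_t\in\{0,1\}$ from $X_t$, all earlier data and independent randomness. Define the unused capacity
$$H(t)=qt-\sum_{s\le t}z_s .$$
Let $\mathcal A$ be the set of words $z$ with at most $k$ ones in any $w$ consecutive positions. Equivalently, $H(t+w)\ge H(t)$ for $0\le t\le n-w$. We call $g$ *admissible* if $z\in\mathcal A$ almost surely. Its detection rate and regret are
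$$
M_n(g)=\frac1{n\pi_0}\,\mathbb E\sum_t z_t\mathbf 1_{\{Y_t=0\}},
\qquad
\mathrm{Reg}(g)=n\pi_0\,[M(g_b)-M_n(g)].
$$
The regret is the expected number of detections lost. Let $\mathrm{Reg}^\star$ be its infimum over admissible classifiers.

We let $k\to\infty$. The parameters $w,N$ and the law of $(X,Y)$ may vary with $k$, subject to $q\le1/2$ and the following conditions.

* **A1** There is $\rho>0$ such that $r(q(1+x))=\tau\,(1-\rho x+o(x))$ as $x\to0$, uniformly in $k$.
* **A2** For a fixed $C_0$, we have $1/C_0\le\rho\le C_0$ and $R(q)\le C_0\tau q$.

For a fixed law and fixed $q$, both hold when $\eta(X)$ has a positive continuous density near $\tau$. The assumptions also allow $\pi_0\to0$.

We use the scales
$$
\kappa=\tau\rho(1-q),\quad \alpha=\frac\tau\kappa,\quad \sigma^2=k(1-q),\quad
\delta=\Big(\frac{\sigma^2}{\alpha}\Big)^{1/3},\quad \Lambda=\alpha\delta,\quad u=\frac{\delta^2}{q(1-q)} .
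$$
Thus $\alpha\asymp1$, $\delta\asymp\Lambda\asymp k^{1/3}$, and $w=\Lambda u$. The letters $c,C$ denote positive constants independent of $k$.

### 2.2 The conditioned classifier

Let $\lambda_t$ be the conditional probability that $z_t=1$, given everything known before $X_t$ arrives. A *threshold rule* is a classifier with $z_t=\mathbf 1_{\{U_t\le\lambda_t\}}$. Define the nonnegative convex function
$$B(\lambda)=R(q)+\tau(\lambda-q)-R(\lambda).$$

**Proposition 1.** *Every online classifier satisfies*
$$\mathrm{Reg}(g)\ge\tau\,\mathbb EH(n)+\sum_t\mathbb EB(\lambda_t),$$
*with equality for threshold rules.*

*Proof.* By the Neyman–Pearson argument, the conditional expected detection at time $t$ is at most $R(\lambda_t)$, with equality for a threshold rule. Now sum the identity $R(q)-R(\lambda_t)=\tau(q-\lambda_t)+B(\lambda_t)$. ∎

Let $\mathbb P_q$ be the law of i.i.d. Bernoulli$(q)$ flags, and set
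$$
F=-\log\mathbb E_q\big[e^{-\alpha H(n)}\mathbf 1_{\mathcal A}\big],
\qquad
\nu(z)=e^{F-\alpha H(n)}\,\mathbf 1_{\mathcal A}(z)\,\mathbb P_q(z).
$$

**Definition 1.** The *conditioned classifier* $g^\circ$ is the threshold rule with
$$\lambda_t^\circ=\nu(z_t=1\mid z_1,\dots,z_{t-1}).$$

Its flags have law $\nu$, so it is admissible. The law $\nu$ is obtained by multiplying the flagging odds of $g_b$ by $e^\alpha$ and conditioning on $\mathcal A$.

### 2.3 The optimal regret

A *profile* is a smooth function $h(y,s)$ on $[0,1]\times\mathbb R/\mathbb Z$ with $h_y>0$. For $0<\omega<\infty$ define
$$
\mathcal E_\omega(h)=h(1,0)-h(0,0)+\int_0^1\!\!\int_0^1\Big(\frac{\omega^2h_s^2}{2}+\frac{\pi^2}{6h_y^2}\Big)\,dy\,ds,
\qquad \Psi(\omega)=\inf_h\mathcal E_\omega(h).
$$
For $\omega=\infty$ we allow only profiles with $h_s=0$, and read $\omega h_s$ as $0$. For $p>0$,
$$
\min_{a>0}\Big(pa+\frac{\pi^2}{6a^2}\Big)=c_\star p^{2/3},
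\qquad c_\star=\Big(\frac{9\pi^2}{8}\Big)^{1/3}=2.2309\ldots \tag{1}
$$
Hence $\Psi(\omega)\le\Psi(\infty)=c_\star$.

Also $\Psi(\omega)>0$. Indeed, if $\mathcal E_\omega(h)=E$, monotonicity in $y$ and the Cauchy–Schwarz inequality give $h(\frac34,s)-h(\frac14,s)\le E+C\sqrt E/\omega$. Jensen's inequality then gives $E\ge c\,(E+C\sqrt E/\omega)^{-2}$.

**Theorem 1.** *Assume A1 and A2, and let $k\to\infty$. For every sequence of horizons $N\ge1$,*
$$\mathrm{Reg}^\star\sim\mathrm{Reg}(g^\circ)\sim\kappa F .$$
*Moreover,*
$$
F\sim\begin{cases}
\frac12N^2\log(k/N^3) & \text{if } N/\Lambda\to0,\\[2pt]
\Psi(\omega)\,N\Lambda & \text{if } N/\Lambda\to\omega\in(0,\infty),\\[2pt]
c_\star N\Lambda & \text{if } N/\Lambda\to\infty .
\end{cases} \tag{2}
$$
*In particular, $\mathrm{Reg}^\star\asymp\tau N^2\log(1+k^{1/3}/N)$.*

**Remark 1.** In terms of the detection rate, the last case reads
$$M(g_b)-\sup_gM_n(g)\sim c_\star\, b\,\tau\,\big(\rho(1-q)^2\big)^{1/3}\,k^{-2/3}.$$

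**Remark 2.** If the budget is instead reset after each block of $w$ cases, the problem splits into $N$ copies of the case $N=1$. The regret is then asymptotic to $\frac\kappa2N\log k$. For fixed $N$, the rolling constraint therefore costs $N$ times as much as the calendar constraint.

## 3 Asymptotic Optimality

We begin with a general reduction to an entropy cost, and then treat short and long horizons separately. Throughout, we arrange time in $N$ rows of length $w$ and put
$$H_j(t)=H((j-1)w+t),\qquad G_j(t)=H_{j+1}(t)-H_j(t),\qquad 0\le t\le w.$$
The gaps $G_1,\dots,G_{N-1}$ are integer valued, and are nonnegative on $\mathcal A$.

### 3.1 A general reduction to entropy

For $0<\theta\le\infty$ define
$$
D_\theta(\lambda)=\sup_{|a|\le\theta}\{a\lambda-\log(1-q+qe^a)\},
\qquad
K_\theta(g)=\alpha\,\mathbb EH(n)+\sum_t\mathbb ED_\theta(\lambda_t).
$$
Then $D=D_\infty$ is the relative entropy of Bernoulli$(\lambda)$ with respect to Bernoulli$(q)$. The derivative $D_\theta'$ is $D'=\operatorname{logit}\lambda-\operatorname{logit}q$, clipped to $[-\theta,\theta]$. The chain rule for relative entropy gives
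$$K_\infty(g^\circ)=\alpha\,\mathbb E_\nu H(n)+\mathrm{KL}(\nu\,\|\,\mathbb P_q)=F. \tag{3}$$

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are $\theta,C>0$, independent of $k$, such that on $[0,1]$*
$$(1-\varepsilon)D_\theta\le B/\kappa\le(1+\varepsilon)D+C\,(D-D_{\theta/2}).$$

*Proof.* All these functions vanish at $q$. On $J=\{|D'|\le\theta\}$ we have $\lambda=q(1+x)$ with $x=O(\theta)$, and $\kappa D'=\tau\rho x(1+O(\theta))$. Since $B'=\tau-r$, A1 and A2 give $|B'/(\kappa D')-1|\le\varepsilon$ on $J$ for small $\theta$. This proves both bounds on $J$. The lower bound extends beyond $J$ because $B'$ is increasing.

For $\lambda>q$ we have $B(\lambda)\le\tau(\lambda-q)$. For $\lambda<q$, convexity and $B(0)\le C_0\tau q$ give $B(\lambda)\le C_0\tau(q-\lambda)$. The function $D-D_{\theta/2}$ is convex and vanishes at $q$. It is at least $c|\lambda-q|$ at both endpoints of $J$, and hence everywhere outside $J$. The upper bound follows. ∎

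The next lemma turns a statistic that is insensitive to single flags into a lower bound for all classifiers.

**Lemma 2.** *Suppose $f(z)$ depends only on the coordinates in a set $\mathcal T$, and changes by at most $\theta$ when one coordinate is flipped. Then every online classifier satisfies*
$$\sum_{t\in\mathcal T}\mathbb ED_\theta(\lambda_t)\ge\mathbb Ef(z)-\log\mathbb E_qe^{f}.$$

*Proof.* Put $V_t=\log\mathbb E_q[e^f\mid z_1,\dots,z_t]$. Let $a_t$ be its value at $z_t=1$ minus its value at $z_t=0$. Then $a_t$ depends only on earlier flags, $|a_t|\le\theta$, and $a_t=0$ outside $\mathcal T$. Moreover,
$$V_t-V_{t-1}=a_tz_t-\log(1-q+qe^{a_t}).$$
Under the classifier, the conditional mean of this increment is at most $D_\theta(\lambda_t)\mathbf 1_{\{t\in\mathcal T\}}$. Sum over $t$. ∎

### 3.2 Short horizons

Let $S_j(t)$ count the flags in the first $t$ steps of row $j$. Under $\mathbb P_q$ these are independent Bernoulli walks. Let $x,x'$ be strictly increasing integer vectors. By the Karlin–McGregor formula [8], the probability that the walks $x_j-S_j(t)$ never meet and end at $x'$ is
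$$P(x,x')=\det\big[\mathbb P(\mathrm{Bin}(w,q)=x_j-x'_l)\big]_{j,l\le N}. \tag{4}$$

**Proposition 2.** *Suppose $N^3/k\to0$, and fix $\theta>0$. For large $k$ and every admissible $g$,*
$$K_\theta(g)\ge\tfrac12N^2\log(k/N^3)-CN^2,\qquad F\le\tfrac12N^2\log(k/N^3)+CN^2 .$$

*Proof. Step 1: a statistic with small differences.* For any word put
$$a_j=G_j(0)-\min G_j,\qquad a_j'=G_j(w)-\min G_j,\qquad A=|H(w)|+\sum_{j<N}(a_j+a_j').$$
Flipping a flag in row $j$ alters one increment of each of $G_{j-1}$ and $G_j$, so it changes $A$ by at most $5$. On $\mathcal A$, the sums $\sum G_j(0)$ and $\sum G_j(w)$ telescope, and $A\le3H(n)$. With $\beta=\min(\theta,\alpha)/5$, Lemma 2 gives
$$K_\theta(g)\ge-\log\mathbb E_qe^{-\beta A}.$$

*Step 2: the lower bound.* Set $x_1=0$ and $x_{j+1}=x_j+a_j+1$. Consecutive walks $x_j-S_j(t)$ are at distance $G_j(t)-\min G_j+1\ge1$. The data $(a,a',H(w))$ determine their starting vector $x$ and final vector $x'$, and each vector has range at most $A+N$. The probability of given data is therefore at most $P(x,x')$.

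Fourier inversion and Andréief's identity turn (4) into
$$
P(x,x')=\frac1{N!}\int_{[-\pi,\pi]^N}\det[e^{-\mathrm ix_j\xi_l}]\,\det[e^{\mathrm ix'_j\xi_l}]\prod_l(1-q+qe^{\mathrm i\xi_l})^w\frac{d\xi_l}{2\pi}.
$$
Let $\Delta$ be the Vandermonde product and $\Pi=\prod_{j<N}j!$. We use three facts:

* $|\det[e^{\mathrm ix_j\xi_l}]|\le\Delta(x)|\Delta(\xi)|/\Pi$, by Weyl's character and dimension formulas;
* $|1-q+qe^{\mathrm i\xi}|^w\le e^{-2\sigma^2\xi^2/\pi^2}$ for $|\xi|\le\pi$;
* $\int_{\mathbb R^N}\Delta(\xi)^2e^{-|\xi|^2/2}d\xi=(2\pi)^{N/2}N!\,\Pi$, which is Mehta's integral.

Together they give
$$P(x,x')\le\frac{\Delta(x)\Delta(x')}{\Pi}\Big(\frac{\pi}{2\sigma}\Big)^{N^2}\le\frac1\Pi\Big(\frac{\pi(A+N)}{2\sigma}\Big)^{N^2}.$$
Now $\Pi\ge(N/C)^{N^2/2}$ and $(A+N)^{N^2}e^{-\beta A/2}\le(CN^2)^{N^2}$. The sum of $e^{-\beta A/2}$ over all data is at most $C^N$. Hence $\mathbb E_qe^{-\beta A}\le(CN^{3/2}/\sigma)^{N^2}$, which proves the first inequality.

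*Step 3: a family of admissible words.* Keep only the admissible words with exactly $k'=k-N+1$ flags in each row. They have $H(n)\le N^2$, and they correspond to non-meeting walks started at $x_j=jN$. Put $q'=k'/w$ and $\sigma'^2=k'(1-q')$. On these words,
$$\mathbb P_q(z)/\mathbb P_{q'}(z)=e^{-nD(q')}\ge e^{-N^3/\sigma^2}.$$
Thus $F\le CN^2-\log\det\mathsf T$ by (4), where
$$\mathsf T_{jl}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm iN(j-l)\xi}\varphi(\xi)\,d\xi$$
and $\varphi$ is the characteristic function of $\mathrm{Bin}(w,q')-k'$.

*Step 4: the upper bound.* Near zero, $\log\varphi(\xi)=-\sigma'^2\xi^2/2+O(k|\xi|^3)$. So $\operatorname{Re}\varphi\ge\frac12e^{-\sigma'^2\xi^2/2}$ for $|\xi|\le ck^{-1/3}$. On the rest of $[-\pi,\pi]$ we have $|\varphi|\le e^{-c'k^{1/3}}$. The symmetric part $\mathsf T^s$ of $\mathsf T$ therefore satisfies
$$
\mathsf T^s\succeq\frac{\Gamma}{2\sqrt{2\pi k}}-CNe^{-c'k^{1/3}}I,
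\qquad \Gamma_{jl}=\zeta^{(j-l)^2/2},\quad \zeta=e^{-N^2/\sigma'^2}. \tag{5}
$$

The matrix $\Gamma$ is the Gram matrix of the first $N$ monomials for a wrapped Gaussian law on the unit circle. Its leading minors are Vandermonde determinants up to diagonal factors. Their successive ratios are
$$d_m=\prod_{j=1}^m(1-\zeta^j)\ge m!\Big(\frac{N^2}{2k}\Big)^m\ge e^{-N}\Big(\frac{N^3}{2k}\Big)^m,\qquad 0\le m<N.$$

Let $p_m$ be the coefficient vector of the monic orthogonal polynomial of degree $m$. Its zeros lie in the unit disc [14], so $|p_m|\le2^m$. Since $\Gamma^{-1}=\sum_mp_mp_m^{\top}/d_m$, the least eigenvalue of $\Gamma$ is at least
$$4^{-N}d_{N-1}\ge e^{-CN\log(k/N^3)}=e^{-o(k^{1/3})}.$$
The error term in (5) is thus negligible, and $\mathsf T^s\succeq\Gamma/(4\sqrt{2\pi k})$.

Finally, $\det\mathsf T\ge\det\mathsf T^s$, because $\det(I+Z)\ge1$ for real skew-symmetric $Z$. Therefore
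$$\det\mathsf T\ge(32\pi k)^{-N/2}\prod_{m<N}d_m\ge C^{-N^2}(N^3/k)^{N^2/2}.\qquad∎$$

### 3.3 Intermediate and long horizons

In this subsection $N/\Lambda\to\omega\in(0,\infty]$, so $N\to\infty$. Fix an integer $L\ge2$ and a number $T>0$. Divide the rows into groups of $L$, and the columns into $\lfloor\Lambda/T\rfloor$ stretches of length $(1+o(1))Tu$. This gives $(1+o(1))N\Lambda/(LT)$ rectangular *tiles*.

Within a tile, divide the increments of $H$ by $\delta$ and rescale time to $[0,T]$. Under $\mathbb P_q$, Donsker's theorem shows that the rows converge to independent standard Brownian motions $W_1,\dots,W_L$. Define
$$\Phi_T(W)=\sum_{j<L}\int_0^T\Big[(W_{j+1}-W_j)(t)-\min_{[0,T]}(W_{j+1}-W_j)\Big]dt .$$

**Lemma 3.** *(i) For $p>0$ there is $C_p$, independent of $L$, such that*
$$\limsup_{T\to\infty}T^{-1}\log\mathbb Ee^{-p\Phi_T(W)}\le-c_\star p^{2/3}L+C_p .$$

*(ii) Let $a>2\varepsilon>0$. Consider the event that the points $(j-\frac12)a+W_j(t)$ stay strictly ordered inside $(0,La)$ up to time $T$, and that $\max_j|W_j(T)|<\varepsilon$. Let $P_T(a)$ be the infimum of its probability over $W(0)\in[-\varepsilon,\varepsilon]^L$. Then*
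$$\lim_{T\to\infty}T^{-1}\log P_T(a)=-\frac{\pi^2L}{6a^2}\big(1+O(1/L)\big).$$

*Proof.* By antisymmetric extension and a sine expansion, the lowest Dirichlet eigenvalue of $-\frac12\nabla^2$ on $\{0<x_1<\dots<x_L<\ell\}$ is $\frac{\pi^2}{2\ell^2}\sum_{j\le L}j^2$. Its eigenfunction is positive in the interior. Part (ii) follows from the eigenfunction expansion of the killed heat kernel.

For (i), consider $\mathcal H=-\frac12\nabla^2+p(x_L-x_1)$ on the chamber $\{x_1<\dots<x_L\}$, with Dirichlet conditions. We apply IMS localization [15]. Take a smooth $\chi$ supported in $(-1,1)$ with $\int\chi^2=1$. For a test function $f$, put $f_{v,v'}=\chi(x_1-v)\chi(x_L-v')f$. Then
$$\iint\|\nabla f_{v,v'}\|^2\,dv\,dv'=\|\nabla f\|^2+2\|\chi'\|^2\|f\|^2 .$$
On the support of $f_{v,v'}$, all coordinates lie in an interval of length $\ell=v'-v+2$, and $x_L-x_1\ge\ell-4$. By (1),
$$\mathcal H\ge\min_{\ell>0}\Big(\frac{\pi^2L^3}{6\ell^2}+p\ell\Big)-4p-\|\chi'\|^2=c_\star p^{2/3}L-4p-\|\chi'\|^2 .$$

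Given $W$, consider the starting vectors $x$ with
$$0<x_1<1,\qquad 0<x_{j+1}-x_j+\min(W_{j+1}-W_j)<1/L .$$
They form a set of volume $L^{1-L}$. For each of them, $x+W$ stays in the chamber, and the time integral of its range is at most $\Phi_T+T$. If $\sup|W|\le T^2$, both $x$ and $x+W(T)$ lie in a fixed cube $Q$ of side $O(T^2)$. The Feynman–Kac formula gives
$$\mathbb Ee^{-p\Phi_T}\le\mathbb P(\sup|W|>T^2)+L^{L-1}e^{pT}\langle\mathbf 1_Q,e^{-T\mathcal H}\mathbf 1_Q\rangle .$$
The first term is superexponentially small and the volume of $Q$ is polynomial in $T$. This proves (i). ∎

**Proposition 3.** $\limsup F/(N\Lambda)\le\Psi(\omega)$.

*Proof. Step 1: a target path.* Fix a profile with $h(0,0)=0$, and put
$$\bar H(t)=N\delta\,h(t/n,t/w),\qquad q_t=q-\bar H(t)+\bar H(t-1).$$
Uniformly in $t$, with derivatives evaluated at $(t/n,t/w)$,
$$\frac u\delta(q-q_t)=\omega h_s+o(1),\qquad \frac{\bar H(t+w)-\bar H(t)}{\delta}=h_y+o(1).$$
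In particular, $q_t/q=1+O(1/\delta)$. Let $\mathbb P'$ be the law of independent Bernoulli$(q_t)$ flags. Let $\hat W_j$ be the partial sums of $(q_t-z_t)/\delta$ along row $j$. Then
$$G_j(t)/\delta=h_y+o(1)+\hat W_j(w)+\hat W_{j+1}(t)-\hat W_j(t). \tag{6}$$

*Step 2: an admissible event.* Fix $0<\varepsilon<\min h_y/6$. In each tile, evaluate $h_y$ at a corner and let $a$ be the largest multiple of $\varepsilon$ not exceeding $h_y-2\varepsilon$. Let $\Omega$ be the event that, in every tile, the paths $\hat W_j$ satisfy the conditions of Lemma 3(ii) with this $a$. If the last group of rows is incomplete, fill it with auxiliary independent rows.

Inside a tile, $\hat W_{j+1}-\hat W_j>-a$. Across two adjacent groups with spacings $a,a'$, confinement to $(0,La)$ and $(0,La')$ gives $\hat W_{j+1}-\hat W_j>-(a+a')/2$. Also $|\hat W_j(w)|<\varepsilon$. By (6), on $\Omega$ and for large $k$,
$$z\in\mathcal A,\qquad \alpha H(n)\le N\Lambda\,(h(1,0)+\varepsilon).$$

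Only finitely many values of $a$ occur, the tile events are open, and the starting cube is compact. By Donsker's theorem, each tile therefore has conditional probability at least $P_T(a)-o(1)$, uniformly over tiles and starting points. Choose $L$ large and then $T$ large. The Markov property and Lemma 3(ii) give
$$-\log\mathbb P'(\Omega)\le N\Lambda\Big(\iint\frac{\pi^2}{6(h_y-3\varepsilon)^2}+\varepsilon+o(1)\Big).$$

*Step 3: change of measure.* We have
$$\log\frac{d\mathbb P'}{d\mathbb P_q}=\sum_tD(q_t)+\sum_tD'(q_t)(z_t-q_t).$$
Since $n/u=N\Lambda$, the first sum is $N\Lambda\,(\iint\omega^2h_s^2/2+o(1))$. Along each row, $D'(q_t)$ has supremum and total variation $O(1/\delta)$. On $\Omega$, the partial sums of $z_t-q_t$ in each row are $O(\delta)$. Summation by parts bounds the second sum by $O(N)=o(N\Lambda)$.

Restrict the expectation defining $F$ to $\Omega$ and let $\varepsilon\to0$. This gives $\limsup F/(N\Lambda)\le\mathcal E_\omega(h)$. ∎

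**Proposition 4.** *For every fixed $\theta>0$ and every sequence of admissible classifiers,*
$$\liminf K_\theta(g)/(N\Lambda)\ge\Psi(\omega).$$

*Proof. Step 1: a limiting profile.* We may pass to a subsequence along which the lower limit is attained and finite. Identify time $t$ with its cell in the unit square, with $y$ indexing rows and $s$ indexing columns. Define the step functions
$$
e_k=u\,\mathbb ED_\theta(\lambda_t),\qquad v_k=\frac u\delta\,\mathbb E(q-z_t),\qquad
h_k=\frac{\mathbb EH(t)}{N\delta},\qquad a_k=\frac{\mathbb E[H(t+w)-H(t)]}{\delta},
$$
with $a_k=0$ in the last row. Admissibility gives $a_k\ge0$. With $m_k=\mathbb EH(n)/(N\delta)$,
$$K_\theta(g)/(N\Lambda)=m_k+\iint e_k .$$

Testing the definition of $D_\theta$ at $\pm\gamma/\delta$ gives $e_k\ge\gamma|v_k|-\gamma^2$, for each fixed $\gamma>0$ and large $k$. So $(v_k)$ is uniformly integrable. The initial values $\mathbb EH_j(0)/(N\delta)$ increase with $j$ and lie in $[0,m_k]$. Along a further subsequence:

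* $m_k\to m$, and $e_k\,dy\,ds$ converges weakly to a measure $\mu$ on $[0,1]\times\mathbb R/\mathbb Z$;
* $v_k\to v$ weakly in $L^1$;
* the initial values converge almost everywhere to a function $h_0(y)\in[0,m]$.

Summing increments along rows shows that $h_k$ converges weakly to
$$h(y,s)=h_0(y)+\omega^{-1}\int_0^sv(y,s')\,ds'.$$
Since $H_j(w)=H_{j+1}(0)$, we have $h(y,1)=h(y,0)$ almost everywhere. Since $a_k$ is a difference quotient of $h_k$ in $y$,
$$\iint\phi\,a_k\to-\iint\phi_y\,h \tag{7}$$
for smooth $\phi$ compactly supported in $(0,1)\times\mathbb R/\mathbb Z$. In particular, the masses of $a_k$ are locally bounded.

*Step 2: a local inequality.* Fix $p>0$, $\gamma\in\mathbb R$ and $\varepsilon>0$. Let $\hat W_j$ now be the rescaled increments of $H$ along the rows of one tile, viewed as step functions on $[0,T]$. Put
$$f=-p\,\Phi_T(\hat W)+\gamma\sum_{j\le L}\hat W_j(T).$$
A flip changes $f$ by $O(1/\delta)$, so Lemma 2 applies for large $k$.

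Under $\mathbb P_q$ the variables $e^f$ are bounded in $L^2$. In the Brownian limit, $\sum_jW_j$ is independent of the differences $W_{j+1}-W_j$. Choose $L$ large and then $T$ large. By Lemma 3(i), for large $k$,
$$\log\mathbb E_qe^f\le LT\,\big(\gamma^2/2-c_\star p^{2/3}+\varepsilon\big).$$

On $\mathcal A$, each integrand of $\Phi_T(\hat W)$ is at most the corresponding gap divided by $\delta$. Write bars for averages over the tile. Lemma 2 gives
$$(1+o(1))\,(\bar e_k-\gamma\bar v_k)+p\,\bar a_k\ge c_\star p^{2/3}-\gamma^2/2-\varepsilon .$$
Weight this by a test function $\phi\ge0$ and sum over tiles. The diameters of the tiles tend to zero, and the masses of $e_k$, $|v_k|$ and $a_k$ are locally bounded. Using (7) and letting $\varepsilon\to0$, we obtain
$$\mu\ \ge\ c_\star p^{2/3}-p\,h_y+\gamma v-\gamma^2/2 \tag{8}$$
as distributions on $(0,1)\times\mathbb R/\mathbb Z$.

*Step 3: conclusion.* Convolve (8) with a smooth product probability kernel supported in $(-\varepsilon,\varepsilon)\times(-\varepsilon',\varepsilon')$. Denote the results by tildes. The inequality now holds pointwise for $\varepsilon\le y\le1-\varepsilon$, for all $p$ and $\gamma$. Optimizing over them shows that $\tilde h_y>0$ and
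$$\tilde\mu\ge\frac{\pi^2}{6\tilde h_y^2}+\frac{\tilde v^2}{2}.$$
Here $\tilde v=\omega\tilde h_s$ if $\omega<\infty$, and $\tilde h_s=0$ if $\omega=\infty$.

After smoothing in $y$ alone, $h$ is continuous and periodic in $s$. So as $\varepsilon'\to0$, the value $\tilde h(y,0)$ tends to an average of $h_0$, which lies in $[0,m]$. Stretching $[\varepsilon,1-\varepsilon]$ to $[0,1]$ turns $\tilde h$ into a profile. Therefore
$$\Psi(\omega)\le m+(1-2\varepsilon)^{-3}\,\mu\big([0,1]\times\mathbb R/\mathbb Z\big).$$
Let $\varepsilon\to0$. ∎

### 3.4 Proof of Theorem 1

It suffices to consider subsequences along which $N/\Lambda$ converges in $[0,\infty]$. By (3), $F=K_\infty(g^\circ)\ge K_\theta(g^\circ)$. Propositions 2–4 therefore prove (2). They also show that, for every fixed $\theta>0$ and all admissible $g$,
$$K_\theta(g)\ge(1-o(1))F. \tag{9}$$

Fix $\varepsilon$ and take $\theta,C$ from Lemma 1. Since $H(n)\ge0$ on $\mathcal A$, Proposition 1 gives
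$$\mathrm{Reg}(g)\ge(1-\varepsilon)\kappa K_\theta(g)\ge(1-\varepsilon-o(1))\,\kappa F .$$
For an admissible threshold rule it also gives
$$\mathrm{Reg}(g)/\kappa\le(1+\varepsilon)K_\infty(g)+C\,[K_\infty(g)-K_{\theta/2}(g)]. \tag{10}$$
For $g=g^\circ$, the bracket is $o(F)$ by (3) and (9). Letting $\varepsilon\to0$ completes the proof. ∎

## 4 Comparison with Feedback on the Flag Count

A *count rule* flags with probability $\lambda(j)$ when the previous $w-1$ observations contain $j$ flags, where $0<\lambda(j)<1$ for $j<k$ and $\lambda(k)=0$. These are the stock-dependent policies of [2]. They also formalize the sliding-window feedback suggested in [1], when the feedback window is the capacity window. We run a count rule from its stationary distribution.

Let $-\iota=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 2.** *Under A1 and A2, for any sequence of horizons, stationary count rules satisfy*
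$$\mathrm{Reg}(g)\ge(2^{1/3}\iota-o(1))\,\kappa N\Lambda .$$
*Hence $\liminf\mathrm{Reg}(g)/\mathrm{Reg}^\star\ge2^{1/3}\iota/c_\star>1.32$ if $N/\Lambda\to\infty$, and the ratio tends to infinity if $N/\Lambda\to0$.*

*Proof. Step 1: the stationary law.* The last $w$ flags form an irreducible Markov chain. Give a word with $j$ ones the weight $\varpi_j$, where $\varpi_{j+1}(1-\lambda(j))=\varpi_j\lambda(j)$. Direct substitution shows that these weights are stationary; this is a discrete form of the insensitivity in [16]. The flags in a window are thus exchangeable. If $I_t$ is $k$ minus the number of flags in the window ending at $t$, then
$$\mathbb E[z_t\mid I_t]=q-I_t/w,\qquad \mathbb EH(n)=N\,\mathbb EI_t .$$

*Step 2: a test function.* Put $x=I_t/\delta$. The quantity $x+z_t/\delta$ is known before time $t$. Let $f$ be smooth on $[0,\infty)$ and eventually constant. Testing $D_\theta$ at $f(x+z_t/\delta)/\delta$ gives
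$$u\,\mathbb ED_\theta(\lambda_t)\ge\frac u\delta\,\mathbb E\big[(z_t-q)f(x+z_t/\delta)\big]-\tfrac12\mathbb Ef(x)^2-o(1).$$
By Step 1, the first expectation on the right equals
$$-\frac{\mathbb E[I_tf(x)]}{w}+\frac{1-q}{\delta}\,\mathbb E\Big[\Big(q-\frac{I_t}{w}\Big)\big(f'(x)+o(1)\big)\Big].$$
Since $u/w\to0$, it follows that
$$K_\theta(g)/(N\Lambda)\ge\mathbb E\big[(1-o(1))\,x+f'(x)-\tfrac12f(x)^2\big]-o(1).$$

*Step 3: conclusion.* For $0<E<2^{1/3}\iota$, the function $\psi(x)=\mathrm{Ai}(2^{-1/3}(x-E))$ is positive on $[0,\infty)$. By Airy's equation, $f_0=-2\psi'/\psi$ satisfies $x+f_0'-f_0^2/2=E$. The Airy asymptotics give $f_0\to\infty$ and $f_0'\to0$. Truncating $f_0$ smoothly at a high level therefore gives an allowed $f$ with $x+f'-f^2/2\ge E-\varepsilon$ everywhere. Proposition 1 and Lemma 1 give the regret bound, and Theorem 1 gives the ratios. ∎

## 5 Extension to Unknown Score Quantiles

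The conditioned classifier needs no calibration sample. Let $\mathrm{rk}_t$ be the rank of $\eta(X_t)$ among the first $t$ scores, with rank $1$ the largest. Draw independent uniform variables $V_t$. The *rank version* of $g^\circ$ flags when
$$\mathrm{rk}_t\le J_t:=\lfloor t\lambda_t^\circ+V_t\rfloor .$$
It uses the score only through the ordering it induces and the number $\rho$.

**Corollary 1.** *The rank version is admissible. Under A1 and A2, if $N\to\infty$ and $\log w=O(\log k)$, its regret is asymptotic to $\mathrm{Reg}^\star$.*

*Proof.* Sequential ranks are independent and uniform, so the flags again have law $\nu$. Given the past and $V_t$, the classifier is a threshold rule. Its level $\lambda_t$ is the $J_t$-th smallest of $U_1,\dots,U_{t-1}$, read as $0$ if $J_t=0$ and as $1$ if $J_t=t$.

Condition on the earlier flags, which are independent of these order statistics, and write $\lambda=\lambda_t^\circ$. The variable $J_t$ has the least variance among integer variables of mean $t\lambda$, so $\operatorname{Var}J_t\le t\lambda(1-\lambda)$. The Beta moments give
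$$\mathbb E\lambda_t=\lambda,\qquad \mathbb E[\lambda_t(1-\lambda_t)]=\frac{\mathbb E[J_t(t-J_t)]}{t(t+1)}\ge\frac{t-1}{t+1}\lambda(1-\lambda).$$
Thus $\operatorname{Var}\lambda_t\le2\lambda(1-\lambda)/(t+1)$. Bounding relative entropy by the $\chi^2$ divergence yields $\mathbb ED(\lambda_t)\le D(\lambda)+2/(t+1)$.

Hence $K_\infty\le F+2\log(n+1)$. By (2) and the hypotheses, $\log n=o(F)$. The claim follows from (9) and (10). ∎

## 6 Conclusions

For i.i.d. data and a regular known score, the leading-order cost of a large rolling capacity depends on the score distribution only through the threshold $\tau$ and the elasticity $\rho$. The flags in successive windows form paths that may not cross. On short horizons all pairs of paths interact, which produces the factor $N^2$. After about $k^{1/3}$ windows the interaction becomes local and the regret grows linearly. The conditioned classifier is asymptotically optimal throughout.

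The analysis does not cover drifting distributions, random capacity or the cost of learning the score. We have also not found a closed form for $\Psi$ at finite $\omega$.

## Appendix

**A. Computing the conditioned classifier**

**Lemma 4.** *The level $\lambda_t^\circ$ can be computed in a number of arithmetic operations polynomial in $n$.*

*Proof.* On $\mathcal A$, the weight $\nu(z)$ depends only on the number of ones. It thus suffices to count the admissible words with a given proper prefix and exactly $m$ further ones.

Pad a word with infinitely many zeros on both sides. Draw it in $\mathbb Z^2$, with zeros as east steps and ones as north steps. Put $e=(w-k-1,k+1)$. Window counts change by at most one at a time, so an inadmissible word has a window with exactly $k+1$ ones, and hence two vertices differing by $e$. Conversely, two vertices differing by $je$, $j\ge1$, enclose $j$ windows, one of which has more than $k$ ones. A word is therefore admissible exactly when its path is self-avoiding on the cylinder $\mathbb Z^2/\mathbb Ze$.

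The prefix and $m$ determine the path up to a vertex $v$ and from a vertex $v'$ onward. If these fixed parts contain a collision on the cylinder, the count is zero. Otherwise, let $V$ be the image of the rectangle between $v$ and $v'$, with the other fixed vertices removed. Let $\mathsf A$ be its adjacency matrix, with weight $1$ on east steps and an indeterminate $\zeta$ on north steps. The cycle expansion of a cofactor (see [17]) gives
$$\operatorname{adj}(I-\mathsf A)_{v,v'}=\sum_{P}\zeta^{\mathrm{north}(P)}\det(I-\mathsf A)_{V\setminus P},$$
where $P$ ranges over self-avoiding paths from $v$ to $v'$ in $V$.

Any directed cycle lifts to a path whose height runs from $-\infty$ to $+\infty$. The path $P$, completed by the fixed parts, lifts to a path of bounded height. Parametrize both by the sum of the coordinates. Their height difference changes by at most one per step, so they meet. Hence $V\setminus P$ has no cycle, and every determinant on the right equals $1$.

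The required count is the coefficient of $\zeta^m$ in the cofactor. Since $|V|\le(n+1)^2$, interpolation computes it in polynomial time. ∎
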